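# A Direct Proof That Maximin A Posteriori in Bayesian Networks Is $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximin a posteriori problem asks for an explanation in a Bayesian network that remains probable whatever values an adversary gives to certain other variables. Kwisthout showed that its decision variant is $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete, relying on the completeness of a quantified majority problem. We give a short proof from the definition of the class. The adversary announces the acceptance probabilities behind the oracle answers, and the network checks the announcement by tossing one coin twice. The only result used without proof is the simulation of polynomial-time algorithms by circuits. Hardness holds for binary variables, indegree and outdegree at most two, and table entries in $\{0,\frac12,1\}$.

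## 1 Introduction

A diagnosis is more convincing if it stays probable under the least favourable values of factors that we cannot observe. De Campos and Cozman [1] formalized such worst-case explanations as the *maximin a posteriori* (MmAP) problem and proved it $\mathsf{NP}^{\mathsf{PP}}$-hard. Kwisthout's overview of explanation problems [2] shows that the decision variant is $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete. This is Theorem 16 of [2], the principal new theorem of that paper, and it is the theorem we prove here.

The proof in [2] translates an instance of EA-Majsat (a formula under an existential, a universal and a majority quantifier) into a network. The difficulty lies in the completeness of EA-Majsat, which is quoted: an oracle machine may ask many adaptive majority questions, while the formula has only one majority quantifier. That completeness rests on Wagner's complete problems for counting quantifiers [3] and on Torán's identification of the quantifier classes with oracle classes [4].

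The shortest self-contained treatment of this difficulty that we know is Monniaux's proof of $\mathsf{NP}^{\#\mathsf{P}}=\exists\mathsf{PP}$ [5]. It guesses the model counts of the queried formulas and packs them into the digits of a single count. It then turns equality into a threshold test, using a quadratic formula gadget with two cases. Mitosek [6] also guesses and packs counts. Simas [7, Lemma S7.3] treats $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$ by invoking the closure of $\mathsf{PP}$ under truth-table reductions [8].

We replace these steps by one test: *choose a query at random, and toss twice a coin that is fair exactly when the guess for that query is right.* No complete problem, formula gadget, packing or closure theorem is needed. A single toss of the same kind of coin proves membership. What becomes simpler is the proof as a whole, including the part that [2] quotes. The translation of gates into network variables was already simple, and we keep it.

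The ingredients have a history. Guessing exact counts is the idea behind [4–6]. Our test is a probabilistic form of summing squares of gap functions, a standard device in counting complexity (see [9]). The passage from two nondeterministic machines to two quantifiers is the argument of Stockmeyer and Wrathall [10,11]. The encoding of logic in networks goes back to Cooper [12] and to Park and Darwiche [13]. Our contribution is to combine them into a short direct reduction.

Section 2 fixes notation and Section 3 gives the proof. Section 4 derives related results, including the only other numbered theorem of [2]. Section 5 concludes.

## 2 Preliminaries

### 2.1 Computational Complexity Theory

Randomized algorithms use independent fair bits. All machines are clocked, so that they halt in polynomial time whatever choices, random bits or oracle answers they receive. A language $A$ is in $\mathsf{PP}$ if some randomized algorithm has acceptance probabilities $p(w)$ such that $w\in A\iff p(w)>\frac12$. A language is in $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$ if it is in $\mathsf{NP}^B$ for some $B\in\mathsf{NP}^A$ with $A\in\mathsf{PP}$. Completeness refers to polynomial-time many-one reductions.

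We use one textbook fact [14, Chapter 6]. *Fix a deterministic polynomial-time decision algorithm. Given an input length, one can construct, in time polynomial in that length, a Boolean circuit of fan-in at most two that computes the algorithm's answer on all inputs of that length.*

### 2.2 Bayesian Networks

A Bayesian network $\mathcal B$ is a directed acyclic graph on finite-valued variables $V_1,\dots,V_n$. Each $V_i$ has a table of conditional probabilities given its parents $\pi(V_i)$, with rational entries written in binary. The joint distribution is $\prod_i\Pr(V_i\mid\pi(V_i))$. Bold capitals denote sets of variables, and bold lower case letters denote assignments to them.

A randomized algorithm $R(x,\mathbf l,\mathbf m)$ yields a network as follows. Fix $x$ and polynomially bounded lengths for the bit strings $\mathbf l$ and $\mathbf m$. Build a circuit for $R$, with $x$ as constants and the random bits as additional inputs. Insert binary trees of copy gates to make all fan-outs at most two, and pass the answer to a final copy gate $O$. Now regard each input as a uniformly distributed root, and each gate as a variable whose table is its truth table.

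Let $\mathbf L$ and $\mathbf M$ be the roots holding $\mathbf l$ and $\mathbf m$. The roots are independent and determine all other variables, so

$$\Pr(\mathbf l,\mathbf m,O=1)=2^{-|\mathbf L|-|\mathbf M|}\cdot\Pr[R(x,\mathbf l,\mathbf m)\text{ accepts}].\tag{1}$$

The construction takes polynomial time. Its result is a *circuit network*, by which we mean a network with binary variables, indegree and outdegree at most two, and table entries in $\{0,\frac12,1\}$.

## 3 Maximin A Posteriori

We use the decision variant of [2]. Thresholds outside $[0,1]$ make the question trivial and are omitted.

**MmAP-D**
**Instance:** A Bayesian network whose variables are partitioned into sets $\mathbf L,\mathbf M,\mathbf I,\mathbf E$; an assignment $\mathbf e$ to $\mathbf E$; a rational $q\in[0,1]$.
**Question:** Does some assignment $\mathbf l$ to $\mathbf L$ satisfy $\min_{\mathbf m}\Pr(\mathbf l,\mathbf m,\mathbf e)>q$, where $\mathbf m$ ranges over the assignments to $\mathbf M$?

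The intuition for hardness is that the minimizing player can take over the role of the oracle. We arrange that this player can bring the acceptance probability down to $\frac12$ only by exhibiting a rejecting computation in which every oracle answer is true.

### 3.1 The Comparison Coin

Suppose we have a procedure that accepts with unknown probability $p$, and a number $c=j/2^s\in[0,1]$ with $j$ an integer. The *comparison coin* is tossed as follows. With probability $\frac12$, run the procedure and show heads if it accepts. Otherwise, draw $u$ uniformly from $\{0,\dots,2^s-1\}$ and show heads if $u\ge j$. Writing $\delta=p-c$, we have

$$\Pr[\text{heads}]=\frac p2+\frac{1-c}2=\frac{1+\delta}2,\tag{2}$$

$$\Pr[\text{two independent tosses agree}]=\Big(\frac{1+\delta}2\Big)^2+\Big(\frac{1-\delta}2\Big)^2=\frac{1+\delta^2}2.\tag{3}$$

Thus, against the threshold $\frac12$, one toss tests whether $p>c$ and two tosses test whether $p\ne c$.

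### 3.2 The Construction

Let $A\in\mathsf{PP}$, with algorithm $P$ and acceptance probabilities $p(w)$. Let $D$ be a deterministic polynomial-time oracle machine with input $(x,y,z)$, where the lengths of $y$ and $z$ are fixed polynomials in $|x|$.

Choose a power of two $t$, polynomially bounded in $|x|$, that bounds both the number of queries of $D$ and the number of random bits that $P$ uses on each of them, whatever answers $D$ receives. By adding dummy queries, we may assume that $D$ always asks exactly $t$ queries. For every such query $w$, the number $p(w)$ is a multiple of $2^{-t}$.

An *announcement* is a list $c=(c_1,\dots,c_t)$ of multiples of $2^{-t}$ in $[0,1]$. We encode it by $t$ blocks of $t+1$ bits, where a block of value $j$ stands for $\min(j/2^t,1)$. Every string of this length therefore encodes an announcement. The following randomized algorithm uses no oracle.

**Algorithm $R(x,y,(z,c))$**

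1. Simulate $D(x,y,z)$, answering its $i$-th query $w_i$ with 'yes' if and only if $c_i>\frac12$. If the simulation accepts, accept.
2. Otherwise, choose $i\in\{1,\dots,t\}$ uniformly. Toss the comparison coin for $P(w_i)$ and $c_i$ twice, and accept if and only if the tosses agree.

The algorithm runs in polynomial time. By (3), its acceptance probability for a given $x$ is

$$\alpha(y,z,c)=\begin{cases}1&\text{if the simulation accepts,}\\[4pt] \dfrac12+\dfrac1{2t}\displaystyle\sum_{i=1}^t\big(p(w_i)-c_i\big)^2&\text{if it rejects.}\end{cases}\tag{4}$$

### 3.3 Completeness

**Theorem 1** *MmAP-D is $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete. It remains so when restricted to circuit networks.*

**Proof.** *Membership.* We first verify the known fact [15] that deciding $\Pr(\mathbf h)>q$, for a partial assignment $\mathbf h$ in a network with $n$ variables, is in $\mathsf{PP}$. Let $d$ be the product of the denominators of $q$ and of all table entries. Let $s$ be least with $2^s\ge d^n$; it is polynomial in the input size.

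Draw a uniform $s$-bit integer, and reject if it is at least $d^n$. Otherwise use its $n$ digits in base $d$ to sample the variables in topological order, allotting $d\theta$ of the $d$ possible digits to a value of conditional probability $\theta$. Accept if the sample agrees with $\mathbf h$. This procedure accepts with probability $d^n\Pr(\mathbf h)/2^s$. By (2), its comparison coin with $c=d^nq/2^s$ shows heads with probability above $\frac12$ exactly when $\Pr(\mathbf h)>q$.

Given $\mathbf l$, the question whether some $\mathbf m$ has $\Pr(\mathbf l,\mathbf m,\mathbf e)\le q$ is therefore in $\mathsf{NP}^{\mathsf{PP}}$. To decide MmAP-D, guess $\mathbf l$, ask this question, and accept if the answer is 'no'.

*Hardness.* Let $K\in\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$. Then $K$ is accepted by a nondeterministic machine $N_1$, whose oracle is the language of a nondeterministic machine $N_2$ with an oracle $A\in\mathsf{PP}$.

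Let $y$ describe a computation path of $N_1$ on $x$, including the oracle answers, together with a sequence of choices of $N_2$ for each query answered 'yes'. Let $z$ be one further sequence of choices of $N_2$. Both strings are padded to fixed polynomial lengths. The deterministic machine $D^A(x,y,z)$ checks that

- $y$ describes an accepting path of $N_1$, given the listed answers;
- $N_2^A$ accepts each 'yes' query when it uses the choices listed for that query;
- $N_2^A$ rejects each 'no' query when it uses the choices $z$.

Choices that pass the second check exist exactly when the 'yes' answers are true. The third check succeeds for every $z$ exactly when the 'no' answers are true. Hence

$$x\in K\iff\exists y\,\forall z:\ D^A(x,y,z)\text{ accepts}.\tag{5}$$

Apply the construction of Section 3.2 to $D$. We claim that

$$D^A(x,y,z)\text{ accepts}\iff\forall c:\ \alpha(y,z,c)>\tfrac12.\tag{6}$$

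If $D^A$ rejects, let $c$ list the true probabilities $p(w)$ of its successive queries. The simulation then reproduces the rejecting run, and (4) gives $\alpha=\frac12$. If $D^A$ accepts, consider any $c$. Either the simulation accepts, and $\alpha=1$, or it has answered some query $w_i$ wrongly. In the latter case $c_i\ne p(w_i)$, and (4) gives $\alpha>\frac12$. This proves (6).

Finally, turn $R$ into a circuit network as in Section 2.2, with $\mathbf L$ holding $y$ and $\mathbf M$ holding $(z,c)$. Let the evidence be $O=1$, let $\mathbf I$ consist of the remaining variables, and put $q=2^{-|\mathbf L|-|\mathbf M|-1}$. This instance is computed from $x$ in polynomial time. By (5), (6) and (1),

$$x\in K\iff\exists y\,\forall(z,c):\ \alpha(y,z,c)>\tfrac12\iff\exists\mathbf l:\ \min_{\mathbf m}\Pr(\mathbf l,\mathbf m,\mathbf e)>q.\qquad\square$$

The factor $2^{-|\mathbf L|-|\mathbf M|}$ in the threshold is also needed in the reduction of [2]. That reduction is stated with $q=\frac12$, which a joint probability involving a uniform binary root cannot exceed. Rescaling $q$ repairs this.

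## 4 Variants

The evidence can be dispensed with. Move $O$ from $\mathbf E$ to $\mathbf L$, keeping the numerical value of $q$. Since $\alpha\ge\frac12$ by (4), no assignment with $O=0$ has probability above $q$, so the answer does not change. In particular, hardness does not depend on whether one conditions on the evidence.

**Result 2** *MmAP-D is $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$-complete on circuit networks without evidence.*

When $\mathbf L$ is absent, MinMAP-D asks whether $\Pr(\mathbf m,\mathbf e)>q$ for every $\mathbf m$, and Partial MAP-D asks whether this holds for some $\mathbf m$. The membership argument above places these problems in $\mathsf{co\text{-}NP}^{\mathsf{PP}}$ and $\mathsf{NP}^{\mathsf{PP}}$, respectively.

A language $K\in\mathsf{co\text{-}NP}^{\mathsf{PP}}$ has the form (5) with $y$ empty, so our construction reduces it to MinMAP-D. Moreover, $x\notin K$ exactly when $1-\alpha\ge\frac12$ for some $\mathbf m$. If the circuit has $r\ge1$ random inputs, then $\alpha$ is a multiple of $2^{-r}$, and this inequality is equivalent to $1-\alpha>\frac12-2^{-r}$. The evidence $O=0$ and the threshold $2^{-|\mathbf M|}(\frac12-2^{-r})$ therefore reduce the complement of $K$ to Partial MAP-D.

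**Result 3 (cf. [2,13])** *MinMAP-D is $\mathsf{co\text{-}NP}^{\mathsf{PP}}$-complete and Partial MAP-D is $\mathsf{NP}^{\mathsf{PP}}$-complete, also on circuit networks.*

MPE-D is Partial MAP-D with $\mathbf I$ empty. Its $\mathsf{NP}$-completeness is due to Shimony [16] and is Theorem 1 of [2]. We include the standard argument, for which we claim no novelty. Membership holds because $\Pr(\mathbf m,\mathbf e)$ is a product of table entries. For hardness, apply Section 2.2 to a deterministic verifier for an $\mathsf{NP}$ language. Take the evidence $O=1$, put all other variables in $\mathbf M$, and let $q=0$. An assignment then has positive probability exactly when it records the evaluation of the circuit on an accepted certificate.

**Result 4 (cf. [2,16])** *MPE-D is $\mathsf{NP}$-complete, also on circuit networks with a single evidence variable that has no children.*

## 5 Conclusion

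The completeness of MmAP-D follows from the definition of $\mathsf{NP}^{\mathsf{NP}^{\mathsf{PP}}}$, the simulation of algorithms by circuits, and the identities (2) and (3). The step from many adaptive majority queries to one threshold comes down to an elementary observation: two tosses of a coin agree with probability at least $\frac12$, with equality only if the coin is fair.
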